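\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\id{\mathrm{id}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cN{\mathcal{N}}
\def\CC{\mathbb{C}}
\def\ff{\varphi}
\def\ii{\mathbf{i}}
\def\jj{\mathbf{j}}
\def\Fix{\mathrm{Fix}}
\DeclareMathOperator{\Ind}{Ind}

\begin{document}

\title[A Finite Noncommutative de Finetti Theorem]{A Finite Noncommutative de Finetti Theorem:\\ Quantum Urns of Size $n\geq 4$\\ are Characterized by their Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what remains of the noncommutative de Finetti theorem of K\"ostler and Speicher for sequences of finite length $n\geq4$ in a $W^*$-probability space. A quantum exchangeable sequence of this length is determined by its operator-valued empirical distribution. We prove that a faithful normal operator-valued distribution, taken over its minimal algebra of coefficients, arises in this way if and only if its conditional expectation has finite index and the spectrum of the index lies in
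$$\Bigl[1,\tfrac{n+\sqrt{n^2-4n}}2\Bigr]\cup\Bigl\{n,\ n-1,\ n-\tfrac n{n-1},\ \dots\Bigr\},$$
where the discrete series is the orbit of $n$ under $t\mapsto n-n/t$. In particular, the number of balls of one colour in a quantum urn need not be an integer. We also show that quantum exchangeability together with the factorization property of K\"ostler and Speicher implies freeness with amalgamation for five or more variables, and we give a non-tracial counterexample with four.
\end{abstract}

\maketitle

\section{Introduction}

The classical de Finetti theorem has an exact counterpart for finite sequences. Conditionally on its empirical distribution, an exchangeable sequence of length $n$ is obtained by emptying an urn with $n$ balls in random order; see, e.g., \cite{DF}. Every probability measure is the empirical distribution of an infinite exchangeable sequence. For length $n$, the measure must be atomic and all its masses must be multiples of $1/n$.

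In the noncommutative setting, K\"ostler and Speicher \cite{KS} proved that an infinite sequence is invariant under the quantum permutations of S.~Wang \cite{SWang} if and only if it is identically distributed and free over its tail algebra. Such a sequence is therefore described by the operator-valued distribution of a single variable. Amalgamated free products show that this distribution is subject to no constraint (see also \cite{DKW}). Their paper ends with an example, an urn with one marked ball, which shows that the theorem fails for finite sequences.

Curran \cite{Cu} then showed that a finite quantum exchangeable sequence is conditionally a noncommutative urn sequence. He also showed that its moments of any fixed order are within $O(1/n)$ of those of a sequence which is free with amalgamation; see \cite{BCS} for other quantum groups. More recently, J.~Wang \cite{JWang} described the invariance of a finite sequence by linear relations between its moments, or between its cumulants. These results leave open which urns exist, that is, which operator-valued distributions can be the empirical distribution of a sequence of length $n$. This is a positivity problem. We will solve it for every $n\geq4$. It turns out that the only obstruction is the index of the conditional expectation, and that the integrality condition is replaced by a restriction of the same shape as in the index theorem of Jones \cite{Jo}.

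For $n\geq4$ put
$$\theta_0=n,\qquad \theta_{j+1}=n-\frac n{\theta_j},\qquad \theta_\infty=\frac{n+\sqrt{n^2-4n}}2 .$$
The numbers $\theta_j$ decrease to $\theta_\infty$, and we set
$$J_n:=[1,\theta_\infty]\cup\{\theta_0,\theta_1,\theta_2,\dots\}.$$
An \emph{urn} $(\cN,E,\psi,x)$ consists of a faithful normal conditional expectation $E:\cN\to\cB$, a faithful normal state $\psi$ on $\cB$, and an element $x$ which together with $E$ generates $\cN$. For the urn of a sequence $(x_1,\dots,x_n)$ one has $x=x_1$ and $E[p(x_1)]=\frac1n\sum_ip(x_i)$. Section 2 contains the details, as well as the definition of the index $\Ind E$, which is a positive element of the center of $\cN$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\geq4$ and let $(\cN,E,\psi,x)$ be an urn. The following conditions are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The urn is isomorphic to the urn of a quantum exchangeable sequence $(x_1,\dots,x_n)$ in a $W^*$-probability space.
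\item There are faithful normal unital representations $\rho_1,\dots,\rho_n$ of $\cN$ on one Hilbert space which agree on $\cB$ and satisfy
$$\frac1n\sum_{i=1}^n\rho_i(a)=\rho_1(E[a])\qquad(a\in\cN).$$
\item $E$ has finite index and the spectrum of $\Ind E$ is contained in $J_n$.
\end{enumerate}
The joint $*$-distribution of the sequence in \textnormal{(a)} is unique. It is tracial if and only if $\psi\circ E$ is a trace.
\end{theorem}

If these conditions hold we say that the urn \emph{admits the size} $n$. The equivalence of (b) and (c) does not involve $\psi$ or $x$, and we prove it for every faithful normal conditional expectation. The theorem gives the lower bound $n\geq\Vert\Ind E\Vert$ for the length of the sequence, refines it by a series of gaps, and provides an example in every remaining case. For scalar distributions it reads as follows.

\begin{corollary}\label{cor:scalar}
Let $n\geq4$ and let $\mu$ be a compactly supported probability measure on $\mathbb R$. There is a quantum exchangeable sequence of selfadjoint variables $x_1,\dots,x_n$ with
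$$\frac1n\sum_{i=1}^np(x_i)=\Bigl(\int p\,d\mu\Bigr)1\qquad\text{for all polynomials $p$}$$
if and only if $\mu$ has finite support and each atom $a$ satisfies $1/\mu(\{a\})\in J_n$, i.e.,
$$n\mu(\{a\})\in\Bigl\{1,\frac n{n-1},\frac{n-1}{n-2},\dots\Bigr\}\cup\Bigl[\frac{n-\sqrt{n^2-4n}}2,\,n\Bigr].$$
The joint distribution is then unique and tracial.
\end{corollary}

Parts of Theorem \ref{thm:main} have predecessors. The uniqueness is essentially due to Curran \cite[Section 4]{Cu}. For $\cB=\CC$ and $\cN=\CC^2$, the equivalence of (b) and (c) is the theorem of Kruglyak, Rabanovich and Samo\u{\i}lenko \cite{KRS} on scalars which are sums of $n$ projections. We obtain the gaps in general by a reduction to their argument. The same numbers occur in Popa's earlier work \cite{Po} on commuting squares of subfactors. When $\Ind E$ is exactly $n$, existence can be approached by Tannaka--Krein duality; see \cite{DV} for finite-dimensional algebras and \cite{Ne} for the general duality. Our Hilbert space is modelled on the spectral decompositions of that theory, and our recursion is related to the weighted graphs by which De Commer and Yamashita \cite{DY} classify ergodic actions of quantum $SU(2)$. The main new point is the implication from (c) to (a), for arbitrary $\cB$ and an arbitrary, possibly non-scalar, index with spectrum in $J_n$.

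K\"ostler and Speicher also suggested a second way of extending their theorem. Their proof needs infinitely many variables only to establish a factorization property, and they remark in \cite[Section 5]{KS} that a finite version should be feasible if this property is assumed. One might expect this to work from $n=4$ on, where quantum permutations first appear. The correct threshold is five.

\begin{theorem}\label{thm:five}
Let $E:\cA\to\cB$ be a conditional expectation of unital $*$-algebras. Suppose that $x_1,\dots,x_n\in\cA$ are quantum exchangeable with respect to $E$ and have the factorization property (Definition \ref{def:fact}). If $n\geq5$, then they are identically distributed and free with respect to $E$. For $n=4$ this fails, even for selfadjoint variables with $\cB=\CC$ and $E$ a faithful normal (non-tracial) state.
\end{theorem}

Section 2 contains the definitions and the known results which we use. In Section 3 we prove the easier implication of Theorem \ref{thm:main}, the restriction on the index. In Section 4 we attach to an expectation satisfying (c) a chain of representations, which we call a ladder. In Section 5 we couple two ladders, complete the proof, and discuss examples. Section 6 proves Theorem \ref{thm:five} and closes with the counterexample for four variables.

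\section{Preliminaries}

Throughout, $n\geq4$. Subalgebras and representations are unital, and inner products are linear in the second variable. A \emph{$W^*$-probability space} $(\cA,\ff)$ is a von Neumann algebra with a faithful normal state, not necessarily a trace. We write $\cB\la X,X^*\ra$ for the polynomials in $X$ and $X^*$ with coefficients from $\cB$, where the coefficients do not commute with the variables.

\subsection{Quantum exchangeability}
The quantum permutation group $A_s(n)$ is the universal unital $C^*$-algebra generated by the entries of an $n\times n$ matrix $(u_{ij})$ of projections whose rows and columns all sum to $1$. For $\ii,\jj\in\{1,\dots,n\}^m$ put $u_{\ii\jj}=u_{i(1)j(1)}\cdots u_{i(m)j(m)}$. Let $\Fix_m$ be the space of all $f:\{1,\dots,n\}^m\to\CC$ with
$$\sum_\jj u_{\ii\jj}f(\jj)=f(\ii)1\qquad\text{for all }\ii.$$

\begin{definition}
A sequence $(x_1,\dots,x_n)$ in $(\cA,\ff)$ is \emph{quantum exchangeable} if, for all $m$ and all $\epsilon\in\{1,*\}^m$, the function
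$\ii\mapsto\ff\bigl(x_{i(1)}^{\epsilon(1)}\cdots x_{i(m)}^{\epsilon(m)}\bigr)$
belongs to $\Fix_m$.
\end{definition}

Evaluating at permutation matrices shows that such a sequence is exchangeable.

Let $NC(m)$ be the set of non-crossing partitions of $\{1,\dots,m\}$, and let $|\pi|$ be the number of blocks of $\pi$. Every $\pi\in NC(m)$ has a block which is an interval. Put $\chi_\pi(\ii)=1$ if $\ii$ is constant on each block of $\pi$, and $\chi_\pi(\ii)=0$ otherwise.

\begin{theorem}[\cite{Wo,Ba,BC}]\label{thm:fix}
For $n\geq4$ the functions $\chi_\pi$, $\pi\in NC(m)$, form a basis of $\Fix_m$. The Haar state $h$ of $A_s(n)$ is a trace, and the matrix $(h(u_{\ii\jj}))_{\ii,\jj}$ is the orthogonal projection of $\ell^2(\{1,\dots,n\}^m)$ onto $\Fix_m$.
\end{theorem}

\subsection{Urns}

\begin{definition}
1) An \emph{urn} $(\cN,E,\psi,x)$ consists of a von Neumann algebra $\cN$, a faithful normal conditional expectation $E$ onto a von Neumann subalgebra $\cB$, a faithful normal state $\psi$ on $\cB$, and an element $x\in\cN$. We require \emph{minimality}: no proper von Neumann subalgebra of $\cN$ contains $x$ and is invariant under $E$. An isomorphism of urns is a $*$-isomorphism which respects $E$, $\psi$ and $x$.

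2) The \emph{empirical algebra} of $x_1,\dots,x_n\in\cA$ is the smallest von Neumann subalgebra $\cB\subset\cA$ such that
\begin{equation}\label{eq:closed}
\frac1n\sum_{i=1}^np(x_i)\in\cB\qquad\text{for all }p\in\cB\la X,X^*\ra.
\end{equation}
It exists because \eqref{eq:closed} passes to intersections.
\end{definition}

The empirical algebra takes the place of the tail algebra. Minimality is only a normalization, which discards coefficients that cannot be produced from $x$.

\begin{proposition}\label{prop:urn}
Let $(x_1,\dots,x_n)$ be a sequence in a $W^*$-probability space $(\cA,\ff)$ whose joint $*$-distribution is exchangeable. Let $\cB$ be its empirical algebra and $\cN=vN(\cB,x_1)$. There are injective normal $*$-homomorphisms $\rho_i:\cN\to\cA$ which preserve $\ff$, fix $\cB$ pointwise and send $x_1$ to $x_i$. With $E=\frac1n\sum_i\rho_i$, the quadruple $(\cN,E,\ff|_\cB,x_1)$ is an urn. We call it the \emph{urn of the sequence}.
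\end{proposition}

\begin{proof}
We may assume $\cA=vN(x_1,\dots,x_n)$. As $\ff$ is faithful and normal, permuting the $x_i$ defines an action of $S_n$ on $\cA$ by $\ff$-preserving automorphisms. Its fixed point algebra satisfies \eqref{eq:closed}, so it contains $\cB$. Let $\rho_i$ be the restriction to $\cN$ of the automorphism which exchanges $x_1$ and $x_i$.

The map $E$ is normal, faithful and completely positive, and it is the identity on $\cB$. By \eqref{eq:closed} it sends the weakly dense subalgebra of all $p(x_1)$ into $\cB$. Hence it is a conditional expectation onto $\cB$. If a von Neumann subalgebra $\cN_0\subset\cN$ contains $x_1$ and is invariant under $E$, then $\cN_0\cap\cB$ satisfies \eqref{eq:closed}. Thus $\cB\subset\cN_0$, and so $\cN_0=\cN$.
\end{proof}

Representing $\cA$ faithfully and normally, we obtain the implication (a)$\Rightarrow$(b) of Theorem \ref{thm:main}.

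\subsection{The index of a conditional expectation}
The index goes back to \cite{Jo,PP,BDH,Wat}. We recall it in a form which needs no bases. Let $E:\cN\to\cB$ be a faithful normal conditional expectation. A \emph{module} over a von Neumann algebra is a Hilbert space, possibly zero, with a normal representation. For a $\cB$-module $F$, let $\cN\otimes_EF$ be the separated completion of the algebraic tensor product for the inner product
$$\la a\otimes\xi,a'\otimes\xi'\ra=\la\xi,E[a^*a']\xi'\ra.$$
This is an $\cN$-module, and $\xi\mapsto1\otimes\xi$ is a $\cB$-linear isometry.

We say that $E$ has \emph{finite index} if $cE-\id$ is completely positive for some $c>0$. In that case, for each $\cN$-module $L$ and each $\cB$-submodule $F\subset L$, the formula
$$v_F:\cN\otimes_EF\to L,\qquad a\otimes\xi\mapsto a\xi,$$
defines an $\cN$-linear operator of norm at most $\sqrt c$.

\begin{proposition}\label{prop:index}
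If $E$ has finite index, there is a unique central element $\Ind E\geq1$ of $\cN$ which acts as $v_Lv_L^*$ on every $\cN$-module $L$. If $L=F\oplus F'$ as a $\cB$-module, then
\begin{equation}\label{eq:sumrule}
v_Fv_F^*+v_{F'}v_{F'}^*=\Ind E\qquad\text{on }L.
\end{equation}
\end{proposition}

\begin{proof}
For $T$ in the commutant of $\cN$ on $L$ we have $v_L(1\otimes T)=Tv_L$, and likewise for $T^*$. So $v_Lv_L^*$ commutes both with $\cN$ and with its commutant. For a faithful module $L_0$ it is therefore given by a unique central element of $\cN$. Applying this to $L_0\oplus L$ shows that the same element works for $L$. Since $v_L$ has the isometric right inverse $\xi\mapsto1\otimes\xi$, we have $v_Lv_L^*\geq1$. Finally, $\cN\otimes_EL$ is the orthogonal sum of $\cN\otimes_EF$ and $\cN\otimes_EF'$, which gives \eqref{eq:sumrule}.
\end{proof}

Suppose that $(g_k)$ is a finite quasi-basis, i.e., $a=\sum_kg_kE[g_k^*a]$ for all $a\in\cN$. Then one checks on elementary tensors that
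\begin{equation}\label{eq:adjoint}
v_F^*\eta=\sum_kg_k\otimes P_Fg_k^*\eta,
\end{equation}
where $P_F$ is the projection onto $F$. Hence $\Ind E=\sum_kg_kg_k^*$ is the index of \cite{Wat}. For the trace-preserving expectation onto a subfactor of a II$_1$ factor it is the Jones index \cite{PP}.

\subsection{Chebyshev numbers}
The map $t\mapsto n-n/t$ is increasing for $t>0$. Its largest fixed point is $\theta_\infty$, and it lies below the identity for $t>\theta_\infty$. So the $\theta_j$ decrease strictly to $\theta_\infty$, and $[1,n]\setminus J_n$ is the union of the gaps $(\theta_{j+1},\theta_j)$, $j\geq0$.

Put $\delta=\sqrt n$ and
$$d_0=0,\qquad d_1=1,\qquad d_{j+1}=\delta d_j-d_{j-1}.$$
Since $\delta\geq2$, we have $d_j>0$ for $j\geq1$. The recursion gives $\theta_j=\delta d_{j+2}/d_{j+1}$. We also have
\begin{equation}\label{eq:cheb}
d_{k+1}d_{l+1}-d_kd_l=d_{k+l+1}\qquad(k,l\geq0),
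\end{equation}
because both sides satisfy the recursion in $l$ and agree for $l=0,1$. We will use the weights
$$r_m=\frac{d_{2m+2}}{\delta d_{2m+1}},\qquad s_m=\frac{d_{2m}}{\delta d_{2m+1}}\qquad(m\geq0).$$
They satisfy $r_m+s_m=1$, $r_m>0$ and $s_0=0$.

\section{The size of an urn restricts its index}

We begin with the gaps for sums of projections. The following is the necessity part of the theorem in \cite{KRS}, and we include their reflection argument.

\begin{proposition}[\cite{KRS}]\label{prop:KRS}
Let $t>0$. If $(n/t)1$ is a sum of $n$ projections on a non-zero Hilbert space, then $t\in J_n$.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the set of all $\alpha$ such that $\alpha1=P_1+\dots+P_n$ for projections $P_i$ on some Hilbert space $K\neq0$. Clearly $\Sigma\subset\{0\}\cup[1,n]$, and $\Sigma$ is invariant under $\alpha\mapsto n-\alpha$.

Let $\alpha\in\Sigma$ with $\alpha>1$. The summation map $V:\bigoplus_iP_iK\to K$ satisfies $VV^*=\alpha$, so $Q=1-V^*V/\alpha$ is a projection. The coordinate projections $q_i$ satisfy $q_iQq_i=(1-1/\alpha)q_i$. Hence $Q\neq0$, and the operators $\frac\alpha{\alpha-1}Qq_iQ$ are projections with sum $\frac\alpha{\alpha-1}Q$. Thus $\alpha/(\alpha-1)\in\Sigma$.

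Put $g(t)=n/(n-t)$. This function is increasing for $t<n$, and $g(\theta_{j+1})=\theta_j$. Suppose that $n/t\in\Sigma$ for some $t\in(\theta_{j+1},\theta_j)$, with $j$ as small as possible. By the above, $g(t)$ and $n-g(t)$ lie in $\Sigma$. For $j=0$ this is impossible because $g(t)>n$. For $j=1$ it is impossible because $0<n-g(t)<1$. For $j\geq2$ we have $n-g(t)=n/t'$ with $t'=g(g(t))\in(\theta_{j-1},\theta_{j-2})$, against the choice of $j$.
\end{proof}

\begin{proposition}\label{prop:necessary}
For a faithful normal conditional expectation $E:\cN\to\cB$, condition \textnormal{(b)} of Theorem \ref{thm:main} implies condition \textnormal{(c)}.
\end{proposition}

\begin{proof}
Let $H$ be the space on which the $\rho_i$ act. We have $\rho_1\circ(nE-\id)=\sum_{i\geq2}\rho_i$, and $\rho_1$ is faithful. So $E$ has finite index.

Put $K=\cN\otimes_EH$ and define $v_i:K\to H$ by $v_i(a\otimes\xi)=\rho_i(a)\xi$. Condition (b) and Proposition \ref{prop:index} give
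$$\sum_{i=1}^nv_i^*v_i=n,\qquad v_iv_i^*=\rho_i(\Ind E).$$
Let $Z$ be the operator by which $\Ind E$ acts on $K$. The module $K$ is faithful, because $v_1$ is a surjective intertwiner onto a faithful module. So $Z$ has the same spectrum as $\Ind E$. Each $v_iZ^{-1/2}$ is a coisometry, and $v_i^*v_i$ commutes with $Z$. Therefore the operators $P_i=Z^{-1}v_i^*v_i$ are projections which commute with $Z$, and
$$P_1+\dots+P_n=nZ^{-1}.$$
Let $t$ be in the spectrum of $Z$. In $C^*(1,Z,P_1,\dots,P_n)$ the element $Z-t$ is central and not invertible, so it generates a proper closed ideal. In the quotient, $(n/t)1$ is a sum of $n$ projections. Proposition \ref{prop:KRS} gives $t\in J_n$.
\end{proof}

Only classical exchangeability has been used so far. Thus Theorem \ref{thm:main} also shows that exchangeable and quantum exchangeable sequences of length $n\geq4$ have the same urns. Quantum exchangeability selects one joint distribution for each of them.

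\section{Ladders for a conditional expectation}

Let $E:\cN\to\cB$ be a faithful normal conditional expectation of finite index, and write $Z=\Ind E$. We want to decompose $E$ into $n$ representations. As a first step we will write it, on each space of an infinite chain, as a convex combination of two compressed representations.

\begin{definition}
A \emph{ladder} for $E$ consists of $\cB$-modules $F_0,F_1,\dots$, with $F_0$ faithful, of $\cN$-modules $L_0,L_1,\dots$, and of $\cB$-linear isometries
$$R_m:F_m\to L_m,\qquad S_{m+1}:F_{m+1}\to L_m\qquad(m\geq0)$$
such that for all $m\geq0$ and $a\in\cN$
\begin{align}
R_mR_m^*+S_{m+1}S_{m+1}^*&=1&&\text{on }L_m,\label{eq:L1}\\
r_mR_m^*aR_m+s_mS_m^*aS_m&=E[a]&&\text{on }F_m.\label{eq:L2}
\end{align}
Here we put $L_{-1}=0$ and $S_0=0$.
\end{definition}

On $\cN\otimes_EF_m$ we have the $\cN$-linear operators
$$v_m(a\otimes\xi)=aR_m\xi\in L_m,\qquad w_m(a\otimes\xi)=aS_m\xi\in L_{m-1}.$$
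By \eqref{eq:sumrule}, condition \eqref{eq:L1} implies
\begin{equation}\label{eq:L1'}
v_mv_m^*+w_{m+1}w_{m+1}^*=Z.
\end{equation}
Taking inner products of elementary tensors shows that \eqref{eq:L2} is equivalent to
\begin{equation}\label{eq:L2'}
r_mv_m^*v_m+s_mw_m^*w_m=1.
\end{equation}
Thus $w_m$ prescribes $v_m$, provided that $1-s_mw_m^*w_m$ is positive. Each step of the construction will use one more gap of $J_n$ to secure this positivity.

\begin{proposition}\label{prop:ladder}
If the spectrum of $Z$ is contained in $J_n$, then $E$ has a ladder. If $Z=n1$, the ladder can be chosen such that, for all $m\geq0$,
\begin{equation}\label{eq:tight}
r_mv_mv_m^*=1,\qquad s_{m+1}w_{m+1}w_{m+1}^*=1,\qquad w_mv_m^*=0.
\end{equation}
\end{proposition}

\begin{proof}
For $0\leq j\leq m$ consider the affine function
$$y_{m,j}(t)=\frac{d_{2m+1-j}}{d_{2m+1}}\Bigl(d_{j+1}-\frac t\delta\,d_j\Bigr).$$
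We have $y_{m,0}=1$ and
\begin{equation}\label{eq:sign}
y_{m+1,j+1}(t)=\frac{d_{2m+2-j}\,d_{j+1}}{\delta\,d_{2m+3}}\,(\theta_j-t),
\end{equation}
which is a positive multiple of $\theta_j-t$. Moreover,
\begin{equation}\label{eq:rec}
y_{m+1,j+1}(t)=1-s_{m+1}\Bigl(t-\frac{y_{m,j}(t)}{r_m}\Bigr).
\end{equation}
Indeed, $s_{m+1}/r_m=d_{2m+1}/d_{2m+3}$, so after multiplication by $d_{2m+3}$ this reads
$$d_{2m+2-j}\Bigl(d_{j+2}-\frac t\delta d_{j+1}\Bigr)=d_{2m+3}-\frac t\delta d_{2m+2}+d_{2m+1-j}\Bigl(d_{j+1}-\frac t\delta d_j\Bigr).$$
The constant terms agree by \eqref{eq:cheb} with $k=2m+1-j$ and $l=j+1$. The coefficients of $t$ agree by \eqref{eq:cheb} with the same $k$ and $l=j$.

We construct the ladder by induction. At stage $m$ we will have $F_0,\dots,F_{m+1}$ and $L_0,\dots,L_m$, with \eqref{eq:L1} and \eqref{eq:L2} up to the index $m$. We will also have an orthogonal decomposition $L_m=\bigoplus_{j=0}^mL_{m,j}$ into $\cN$-submodules such that
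\begin{equation}\label{eq:hyp}
r_mv_mv_m^*=y_{m,j}(Z)\quad\text{and}\quad Z\leq\theta_j\qquad\text{on }L_{m,j}.
\end{equation}

To start, take any faithful $\cB$-module $F_0$. Put $L_0=\cN\otimes_EF_0$ and $R_0\xi=1\otimes\xi$. Let $F_1$ be the orthogonal complement of $R_0F_0$, with inclusion $S_1$. Then $v_0$ is the identity, $r_0=1$ and $Z\leq n=\theta_0$, so all requirements hold.

Assume that stage $m$ is complete. Put $K=\cN\otimes_EF_{m+1}$ and $w=w_{m+1}:K\to L_m$. By \eqref{eq:L1'}, \eqref{eq:hyp} and \eqref{eq:rec},
\begin{equation}\label{eq:ww}
1-s_{m+1}ww^*=y_{m+1,j+1}(Z)\qquad\text{on }L_{m,j}.
\end{equation}
In particular $ww^*$ leaves each $L_{m,j}$ invariant. Hence $K$ is the orthogonal sum of the $\cN$-submodules
$$K_0=\ker w,\qquad K_{j+1}=\overline{w^*L_{m,j}}\quad(0\leq j\leq m).$$
The operator
$$D=1-s_{m+1}w^*w$$
on $K$ commutes with $\cN$. It equals $1$ on $K_0$, and $Dw^*=w^*(1-s_{m+1}ww^*)$. Therefore
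\begin{equation}\label{eq:D}
D=y_{m+1,j}(Z)\qquad\text{on }K_j\quad(0\leq j\leq m+1).
\end{equation}
The spectral projection of $Z$ for $(\theta_j,\infty)$ belongs to $\cN$ and vanishes on $L_{m,j}$, so it vanishes on $K_{j+1}$. Thus $Z\leq\theta_j$ on $K_{j+1}$, and \eqref{eq:sign} shows that $D\geq0$.

Now define
$$L_{m+1}=\overline{DK},\qquad L_{m+1,j}=\overline{DK_j},\qquad R_{m+1}\xi=r_{m+1}^{-1/2}D^{1/2}(1\otimes\xi).$$
The map $R_{m+1}$ is $\cB$-linear. It is isometric because
$$\la1\otimes\xi,D(1\otimes\xi)\ra=\Vert\xi\Vert^2-s_{m+1}\Vert S_{m+1}\xi\Vert^2=r_{m+1}\Vert\xi\Vert^2.$$
Let $F_{m+2}$ be the orthogonal complement of its range in $L_{m+1}$, with inclusion $S_{m+2}$. Then \eqref{eq:L1} holds for $m+1$. We have $v_{m+1}=r_{m+1}^{-1/2}D^{1/2}$, viewed as a map from $K$ to $L_{m+1}$. So $r_{m+1}v_{m+1}^*v_{m+1}=D$, which is \eqref{eq:L2'} for $m+1$. Also, $r_{m+1}v_{m+1}v_{m+1}^*$ is the restriction of $D$ to $L_{m+1}$. By \eqref{eq:D} this gives the first half of \eqref{eq:hyp} for $m+1$.

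The second half is clear on $L_{m+1,0}$. On $K_{j+1}$ the operator $D$ is a positive multiple of $\theta_j-Z\geq0$. So $L_{m+1,j+1}$ is the spectral subspace of $Z$ in $K_{j+1}$ for $[1,\theta_j)$. Since $Z$ has no spectrum in $(\theta_{j+1},\theta_j)$, we get $Z\leq\theta_{j+1}$ on $L_{m+1,j+1}$. This completes the induction.

Suppose finally that $Z=n1$. Then \eqref{eq:hyp} forces $L_{m,j}=0$ for $j\geq1$, so $r_mv_mv_m^*=1$. Since $y_{m+1,1}(n)=0$, \eqref{eq:ww} gives $s_{m+1}w_{m+1}w_{m+1}^*=1$. The two summands in \eqref{eq:L2'} are therefore projections, and they are orthogonal because their sum is $1$. So the ranges of $v_m^*$ and $w_m^*$ are orthogonal, i.e., $w_mv_m^*=0$.
\end{proof}

\section{The index condition implies the existence\\ of a quantum exchangeable sequence}

We first pass from (c) to (b), by coupling a ladder for $E$ with a ladder for the classical urn with $n$ different balls.

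\begin{proposition}\label{prop:couple}
For a faithful normal conditional expectation $E:\cN\to\cB$, condition \textnormal{(c)} of Theorem \ref{thm:main} implies condition \textnormal{(b)}.
\end{proposition}

\begin{proof}
Choose a ladder for $E$. Let $e_1,\dots,e_n$ be the minimal projections of $\CC^n$, and let $\tilde E:\CC^n\to\CC$ be the state with $\tilde E[e_i]=1/n$. It has the quasi-basis $(\sqrt n\,e_i)_i$, so its index is $n$. Choose a ladder $(\tilde F_m,\tilde L_m,\tilde R_m,\tilde S_m)$ for $\tilde E$ which satisfies \eqref{eq:tight}. By \eqref{eq:adjoint}, these relations say
\begin{equation}\label{eq:three}
\begin{gathered}
nr_m\sum_ie_i\tilde R_m\tilde R_m^*e_i=1,\qquad ns_{m+1}\sum_ie_i\tilde S_{m+1}\tilde S_{m+1}^*e_i=1,\\
\sum_ie_i\tilde S_m\tilde R_m^*e_i=0.
\end{gathered}
\end{equation}
Put
$$H=\bigoplus_{m\geq0}F_m\otimes\tilde F_m,\qquad K=\bigoplus_{m\geq0}L_m\otimes\tilde L_m.$$
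The algebra $\cB$ acts faithfully on $H$ through the first factors. On $K$ we have commuting actions of $\cN$ and of $\CC^n$. Define $W:H\to K$ on the $m$-th summand by
$$W_m=\sqrt{r_m}\,R_m\otimes\tilde R_m+\sqrt{s_m}\,S_m\otimes\tilde S_m.$$

Let $a\in\cN$. By \eqref{eq:L2} we have $W_m^*aW_m=E[a]\otimes1$. By \eqref{eq:L1} for the second ladder,
$$W_{m+1}^*aW_m=\sqrt{s_{m+1}r_m}\;S_{m+1}^*aR_m\otimes\tilde S_{m+1}^*\tilde R_m=0.$$
For $|k-m|\geq2$ we have $W_k^*aW_m=0$, since the ranges lie in different summands of $K$. The same computation applies with the two ladders interchanged. So $W$ is a $\cB$-linear isometry with
\begin{equation}\label{eq:compress}
W^*aW=E[a],\qquad W^*e_iW=\frac1n.
\end{equation}
Next, expand $W_mW_m^*$ and use \eqref{eq:three}. The two mixed terms disappear, and we get
$$n\sum_ie_iW_mW_m^*e_i=R_mR_m^*\otimes1_{\tilde L_m}+S_mS_m^*\otimes1_{\tilde L_{m-1}}.$$
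Summing over $m$ and using \eqref{eq:L1} yields
\begin{equation}\label{eq:onto}
n\sum_ie_iWW^*e_i=1_K.
\end{equation}

By \eqref{eq:compress} and \eqref{eq:onto}, the operator $U_i=\sqrt n\,e_iW$ is a unitary from $H$ onto the $\cN$-submodule $e_iK$. Hence $\rho_i(a)=U_i^*aU_i$ is a normal representation of $\cN$ on $H$. It extends the given action of $\cB$, and
$$\sum_i\rho_i(a)=nW^*aW=nE[a].$$
Since $E$ is faithful, so is $\rho_1\oplus\dots\oplus\rho_n$. Replacing $\rho_i$ by $\rho_i\oplus\rho_{i+1}\oplus\dots\oplus\rho_{i+n-1}$, with indices modulo $n$, makes each representation faithful.
\end{proof}

It remains to impose the quantum symmetry. This is done by averaging over $A_s(n)$, as in \cite{Cu}. For $\pi\in NC(m)$ let $E_\pi[a_1,\dots,a_m]\in\cB$ be the usual nested expectation: apply $E$ to the product over an interval block, multiply the result into a neighbouring argument, and repeat.

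Suppose that $\rho_1,\dots,\rho_n$ are homomorphisms from $\cN$ into an algebra containing $\cB$, that they fix $\cB$, and that $\sum_i\rho_i=nE$. Then
\begin{equation}\label{eq:nested}
\sum_\jj\chi_\pi(\jj)\,\rho_{j(1)}(a_1)\cdots\rho_{j(m)}(a_m)=n^{|\pi|}E_\pi[a_1,\dots,a_m].
\end{equation}
Indeed, summing over the index of an interval block $\{k,\dots,l\}$ produces the factor $nE[a_k\cdots a_l]\in\cB$. This factor can be moved inside a neighbouring $\rho_j$, and one concludes by induction on $|\pi|$.

\begin{proposition}\label{prop:average}
For an urn, condition \textnormal{(b)} of Theorem \ref{thm:main} implies condition \textnormal{(a)}.
\end{proposition}

\begin{proof}
Let the $\rho_i$ act on $H$, and identify $\cB$ with its image in $B(H)$. Let $\mathfrak A$ be the weak closure of $A_s(n)$ in the GNS representation of the trace $h$. The slice map $h\otimes\id:\mathfrak A\,\bar\otimes\,B(H)\to B(H)$ is faithful and normal. Put
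$$\hat\rho_i(a)=\sum_ju_{ij}\otimes\rho_j(a).$$
The rows of $(u_{ij})$ are partitions of unity, so each $\hat\rho_i$ is an injective normal $*$-homomorphism with $\hat\rho_i(b)=1\otimes b$ for $b\in\cB$. The columns sum to $1$, so $\sum_i\hat\rho_i(a)=1\otimes nE[a]$. Let $\cA$ be the von Neumann algebra generated by the ranges of the $\hat\rho_i$. We have
\begin{equation}\label{eq:slice}
(h\otimes\id)\bigl(\hat\rho_{i(1)}(a_1)\cdots\hat\rho_{i(m)}(a_m)\bigr)=\sum_\jj h(u_{\ii\jj})\,\rho_{j(1)}(a_1)\cdots\rho_{j(m)}(a_m).
\end{equation}
By Theorem \ref{thm:fix}, $h(u_{\ii\jj})$ is a linear combination of the products $\chi_\sigma(\ii)\chi_\pi(\jj)$ with $\sigma,\pi\in NC(m)$. By \eqref{eq:nested}, the expression \eqref{eq:slice} therefore has the form $\sum_\sigma\chi_\sigma(\ii)b_\sigma$, with $b_\sigma\in\cB$ independent of $\ii$. It follows that $h\otimes\id$ maps $\cA$ into $\cB$, so $\ff=\psi\circ(h\otimes\id)$ is a faithful normal state on $\cA$. It also follows that the variables $x_i=\hat\rho_i(x)$ are quantum exchangeable.

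The algebra $1\otimes\cB$ satisfies \eqref{eq:closed}. So the empirical algebra of the $x_i$ is $1\otimes\cB_0$ for some $\cB_0\subset\cB$, and $E$ maps $vN(\cB_0,x)$ into $\cB_0$. Minimality gives $vN(\cB_0,x)=\cN$, and hence $\cB_0=E[\cN]=\cB$. Thus $\hat\rho_1$ is an isomorphism of the given urn onto the urn of $(x_1,\dots,x_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The equivalences follow from Propositions \ref{prop:urn}, \ref{prop:necessary}, \ref{prop:couple} and \ref{prop:average}.

Consider a quantum exchangeable sequence with the given urn, and let $\rho_i$ be as in Proposition \ref{prop:urn}. Fix $a_1,\dots,a_m\in\{x,x^*\}$ and put
$$f(\ii)=\ff\bigl(\rho_{i(1)}(a_1)\cdots\rho_{i(m)}(a_m)\bigr).$$
Then $f\in\Fix_m$, and \eqref{eq:nested} gives
$$\la\chi_\pi,f\ra=n^{|\pi|}\psi\bigl(E_\pi[a_1,\dots,a_m]\bigr)\qquad(\pi\in NC(m)).$$
Since the $\chi_\pi$ span $\Fix_m$, the urn determines $f$. This proves uniqueness.

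If $\ff$ is tracial on $vN(x_1,\dots,x_n)$, then so is its restriction $\tau=\psi\circ E$ to $\cN$. Conversely, assume that $\tau$ is a trace. Define $f'$ like $f$, but with the last factor moved to the front. Cyclic rotation preserves $NC(m)$, so $f'\in\Fix_m$. Given $\pi$, write $E_\pi[a_1,\dots,a_m]=E[cba_m]$. Here $b\in\cB$ is the contribution of the positions strictly between $m$ and the preceding element of its block, and $c\in\cN$ collects the positions before these. (If $\{m\}$ is a block, then $b$ accounts for all other positions and $c=1$.) The nested expectation of the rotated word along the rotated partition is $E[a_mc]b$. Hence
$$\la\chi_\pi,f\ra=n^{|\pi|}\tau(cba_m)=n^{|\pi|}\tau(a_mcb)=\la\chi_\pi,f'\ra.$$
So $f=f'$, and the joint $*$-distribution is tracial.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scalar}]
The condition on the $x_i$ says that their empirical algebra is $\CC$ and that their urn is $L^\infty(\mu)$, with $E$ the integral and $x$ the identity function. If $cE-\id$ is positive, then every set of positive measure has measure at least $1/c$, so $\mu$ has finite support. For finitely supported $\mu$ the functions $\mu(\{a\})^{-1/2}1_{\{a\}}$ form a quasi-basis. So the index is finite and takes the value $1/\mu(\{a\})$ at the atom $a$. Now apply Theorem \ref{thm:main}.
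\end{proof}

\begin{corollary}
An urn of infinite index admits no size $n\geq4$. For an urn of finite index, the admissible sizes $n\geq4$ are all integers from some $n_0$ on, and
$$\Vert\Ind E\Vert\leq n_0\leq\max\bigl(4,\lceil\Vert\Ind E\Vert\rceil+2\bigr).$$
\end{corollary}

\begin{proof}
Since $\theta_\infty\geq n-2$ and $\theta_1=n-1$, we have
$$[1,n-2]\cup\{n-1,n\}\subset J_n\subset[1,n-1]\cup\{n\}.$$
This gives $J_n\subset J_{n+1}$ and both bounds.
\end{proof}

\begin{remark}
1) The example in \cite[Remark 5.2]{KS} is the scalar urn with masses $1/n$ and $1-1/n$. It sits at the top point $\theta_0=n$ of $J_n$. Every $t\in J_n$ with $t\geq2$ is realized in the same way, by a coin with masses $1/t$ and $1-1/t$. The minimal size is not monotone in $t$. It is $6$ for $t=4.8$, it is $7$ for $t=4.9$, and it is $5$ for $t=5$.

2) The uniform distribution on $k$ points admits every size $n\geq\max(k,4)$, whether or not $k$ divides $n$.

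3) For $n=4$ the number of balls of one colour is either $2-2/k$, with an integer $k\geq2$, or lies in $[2,4]$. Three numbers of the first kind add up to $4$ exactly when $1/k_1+1/k_2+1/k_3=1$. So the urns in Corollary \ref{cor:scalar} with four balls and at least three colours have the compositions
$$(1,1,1,1),\quad(1,1,2),\quad\bigl(\tfrac43,\tfrac43,\tfrac43\bigr),\quad\bigl(1,\tfrac32,\tfrac32\bigr),\quad\bigl(1,\tfrac43,\tfrac53\bigr).$$

4) Let $\cN$ be a II$_1$ factor generated by an element $x$, and let $E$ be the trace-preserving expectation onto a subfactor $\cB$. With the trace as $\psi$, this is the urn of a tracial quantum exchangeable sequence of length $n\geq4$ if and only if the Jones index $[\cN:\cB]$ lies in $J_n$.
\end{remark}

\section{Factorization implies freeness\\ for five variables, but not for four}

The following two properties are the ones established for infinite quantum exchangeable sequences in \cite[Propositions 4.3 and 4.5]{KS}.

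\begin{definition}\label{def:fact}
Let $E:\cA\to\cB$ be a conditional expectation of unital $*$-algebras and $x_1,\dots,x_n\in\cA$. For $p_1,\dots,p_m\in\cB\la X,X^*\ra$ consider
$$G(\ii)=E[p_1(x_{i(1)})\cdots p_m(x_{i(m)})].$$
1) The variables are \emph{quantum exchangeable with respect to $E$} if $\omega\circ G\in\Fix_m$ for every such $G$ and every linear functional $\omega$ on $\cB$.

\noindent
2) They have the \emph{factorization property} if replacing $p_l(x_{i(l)})$ by $E[p_l(x_{i(l)})]$ does not change $G(\ii)$ whenever the value $i(l)$ occurs only once in $\ii$.
\end{definition}

Recall that freeness with respect to $E$ means that $G(\ii)=0$ whenever neighbouring entries of $\ii$ are different and $E[p_l(x_{i(l)})]=0$ for all $l$. We will reserve one index for the factorization property and apply linear independence to the other $n-1$. Restriction to fewer indices is used in a similar way in \cite{BCF}.

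\begin{proposition}
For $n\geq5$, the two properties in Definition \ref{def:fact} imply that $x_1,\dots,x_n$ are identically distributed and free with respect to $E$.
\end{proposition}

\begin{proof}
The variables are identically distributed because $\Fix_1$ consists of the constant functions. Fix $p_1,\dots,p_m$ with $E[p_l(x_1)]=0$, and fix $\omega$. Let $f(\ii)=\omega(G(\ii))$ if neighbouring entries of $\ii$ are different, and $f(\ii)=0$ otherwise. We have to show that $f=0$.

Multiplying $\chi_\pi$ by the indicator function of $\{i(l)=i(l+1)\}$ merges the blocks of $l$ and $l+1$, and the merged partition is again non-crossing. So this multiplication preserves $\Fix_m$. It follows that $f\in\Fix_m$, say $f=\sum_{\pi\in NC(m)}c_\pi\chi_\pi$.

Let $I\subset\{1,\dots,m\}$ be a non-empty interval, and consider those $\ii$ which take the value $n$ exactly on $I$. For them $f(\ii)=0$: this holds by the factorization property if $|I|=1$, and by definition if $|I|\geq2$. For such $\ii$, the value $\chi_\pi(\ii)$ vanishes unless $\pi=\sigma\cup\nu$ with $\sigma\in NC(I^c)$ and $\nu\in NC(I)$, and in that case it equals $\chi_\sigma(\ii|_{I^c})$. Since $n-1\geq4$, Theorem \ref{thm:fix} shows that the $\chi_\sigma$ are linearly independent on $\{1,\dots,n-1\}^{I^c}$. Therefore
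\begin{equation}\label{eq:interval}
\sum_{\nu\in NC(I)}c_{\sigma\cup\nu}=0\qquad\text{for all }\sigma\in NC(I^c).
\end{equation}

Suppose $f\neq0$. Among all pairs of a partition $\pi$ with $c_\pi\neq0$ and an interval block $I$ of $\pi$, choose one with $|I|$ minimal. Every $\nu\in NC(I)$ other than $\{I\}$ has a shorter interval block. So \eqref{eq:interval} for $\sigma=\pi\setminus\{I\}$ reduces to $c_\pi=0$, a contradiction.
\end{proof}

The next proposition completes the proof of Theorem \ref{thm:five}.

\begin{proposition}
There are selfadjoint variables $x_1,\dots,x_4$ in a $W^*$-probability space $(\cA,\ff)$ which have both properties of Definition \ref{def:fact} with respect to $\ff$, but are not free with respect to $\ff$.
\end{proposition}

\begin{proof}
Call a word $\ii\in\{1,2,3,4\}^m$ \emph{simple} if one of the four letters is absent or occupies an interval of positions. There are at most $4(m^2+1)3^m$ simple words, whereas
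$$\dim\Fix_m=\frac1{m+1}\binom{2m}m\geq\frac{4^m}{(m+1)(2m+1)}.$$
So for large $m$ some non-zero $f\in\Fix_m$ vanishes on all simple words. The space of such $f$ is invariant under the involution $f^*(\ii)=\overline{f(i(m),\dots,i(1))}$, so we may assume $f=f^*$.

We regard $f$ as a vector in the full Fock space over $\CC^4$, whose standard basis is indexed by words. Let $\Omega$ be the vacuum vector, $\ell_k$ the creation operators, and $x_k=\ell_k+\ell_k^*$. We use the following standard facts; see \cite{VDN}. The vacuum state $\tau$ is a faithful trace on the factor $\cA=vN(x_1,\dots,x_4)$, and the $x_k$ are free semicircular variables with respect to $\tau$. For each word $\ii$ there is a polynomial $T_\ii$ in the $x_k$ such that $T_\ii\Omega$ is the basis vector $\ii$, namely the product of Chebyshev polynomials along the runs of $\ii$. The adjoint of $T_\ii$ is the polynomial of the reversed word.

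Thus $y=\sum_\ii f(\ii)T_\ii$ is selfadjoint and non-zero, with $\tau(y)=0$. Rescale $f$ so that $\Vert y\Vert\leq1/2$. Then
$$\ff(a)=\tau((1+y)a)=\tau(a)+\la f,a\Omega\ra$$
is a faithful normal state on $\cA$. It is not a trace, since $\cA$ is a factor and $\ff\neq\tau$.

We check quantum exchangeability. The moments with respect to $\tau$ are sums of $\chi_\sigma$ over non-crossing pairings $\sigma$. For $\pi\in NC(m)$, expand $\la\chi_\pi,x_{j(1)}\cdots x_{j(q)}\Omega\ra$ into creation and annihilation operators. Each contributing term pairs $q-m$ of the positions without crossings, in such a way that no pair encloses an unpaired position, and it evaluates $\chi_\pi$ on the $m$ unpaired positions. As a function of $\jj$, this term is $\chi_\sigma$ for some $\sigma\in NC(q)$. Hence all moment functions of $\ff$ lie in the spaces $\Fix_q$. Replacing the variables by their powers only merges neighbouring positions or inserts singletons. So the same holds for arbitrary polynomials $p_l$.

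Next let $a,b$ be polynomials in the three variables other than $x_k$, and let $p$ be a polynomial. The vector $a\,p(x_k)\,b\,\Omega$ is a combination of words in which $k$ is absent or occupies an interval, so it is orthogonal to $f$. Thus $\ff$ and $\tau$ agree on all elements $a\,p(x_k)\,b$, and
$$\ff\bigl(a\,p(x_k)\,b\bigr)=\tau(p(x_k))\,\tau(ab)=\ff(p(x_k))\,\ff(ab).$$
This is the factorization property.

In particular, each $x_k$ has the same distribution under $\ff$ as under $\tau$, and any three of the variables are free with respect to $\ff$. If all four were free, then $\ff$ and $\tau$ would agree on all polynomials. But $\ff(y)=\tau(y^2)>0=\tau(y)$.
\end{proof}

\end{document}
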